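\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Ab}{\bm{A}}
\newcommand{\Bb}{\bm{B}}
\newcommand{\Cb}{\bm{C}}
\newcommand{\Db}{\bm{D}}
\newcommand{\Eb}{\bm{E}}
\newcommand{\Fb}{\bm{F}}
\newcommand{\Gb}{\bm{G}}
\newcommand{\Gh}{\hat{\bm{G}}}
\newcommand{\Ib}{\bm{I}}
\newcommand{\Mb}{\bm{M}}
\newcommand{\Pb}{\bm{P}}
\newcommand{\Qb}{\bm{Q}}
\newcommand{\Sb}{\bm{S}}
\newcommand{\Ub}{\bm{U}}
\newcommand{\Vb}{\bm{V}}
\newcommand{\Wb}{\bm{W}}
\newcommand{\Yb}{\bm{Y}}
\newcommand{\Zb}{\bm{Z}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\Ginf}{\bm{\Gamma}_\infty}
\newcommand{\ab}{\bm{a}}
\newcommand{\bb}{\bm{b}}
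\newcommand{\eb}{\bm{e}}
\newcommand{\gb}{\bm{g}}
\newcommand{\hb}{\bm{h}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\wb}{\bm{w}}
\newcommand{\xb}{\bm{x}}
\newcommand{\yb}{\bm{y}}
\newcommand{\zb}{\bm{z}}
\newcommand{\ubb}{\bar{\bm{u}}}
\newcommand{\wbb}{\bar{\bm{w}}}

\title{An Elementary Analysis of Markov Parameter Estimation\\from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least-squares estimation of the first $T$ Markov parameters of a stable linear time-invariant (LTI) system from one input/output trajectory. Oymak and Ozay bounded the error of this estimator once the sample size exceeds $T$ times the input dimension, up to logarithmic factors. We give a short proof of their theorem with the same sample size, error bound and probability of success. Two deterministic observations reduce the conditioning of the inputs, the process noise and the unknown state to a single estimate on the correlation of two Gaussian sequences. We prove that estimate from the moment generating function of a $\chi^2$ variable and a net. No chaining, martingales or matrix concentration theorems are used.
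\end{abstract}

\section{Introduction}

The Markov parameters of a linear system determine its input/output behavior, and a state-space model can be computed from finitely many of them \cite{hokalman}. Their estimation from data is well understood in the large sample limit \cite{ljung}. Oymak and Ozay \cite{oo} gave a finite sample guarantee: with $p$ inputs, least squares learns $T$ Markov parameters from a single trajectory of length about $Tp$, although the state is hidden and consecutive regressors overlap. Their proof controls the inputs and the process noise through the chaining bounds of Krahmer, Mendelson and Rauhut \cite{kmr} for random circulant matrices. The unknown state needs a second argument, which splits the trajectory into $T$ subsequences and combines a martingale inequality with the Hanson--Wright inequality.

Later work has revisited both halves of this analysis: (i) the conditioning of the input matrix, and (ii) its correlation with the noise. For (i), Djehiche, Mazhar and Rojas \cite{dmr} split the input matrix into an interior part and a boundary part. The interior has a Toeplitz Gram matrix, which they control through its symbol, following Meckes \cite{meckes}, with the Hanson--Wright inequality and generic chaining. Two boundary products are then estimated separately. Lee \cite{lee} and Djehiche and Mazhar \cite{dm} extend this result to vector inputs and apply it to systems with hidden states; see also \cite{srd} and the survey \cite{survey}. For (ii), Simchowitz, Boczar and Recht \cite{sbr} treat a more general noise model by self-normalized martingales and chaining, and take the conditioning bound from \cite{oo}.

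This paper proves the main theorem of \cite{oo} by reducing both (i) and (ii) to one elementary lemma. For (i), we keep the splitting of \cite{dmr} and the use of a symbol. However, the inequality $\alpha^2\geq\beta(2\alpha-\beta)$ bounds the Gram matrix from below by a quadratic form that is \emph{exactly} block Toeplitz. There is then no boundary term to estimate, and the classical circulant embedding leaves only $2T$ frequencies to check. For (ii), we bound the correlation \emph{one lag at a time}. At a fixed lag the inputs are independent, and the same calculation covers the process noise and the unknown state.

Our contribution is these two reductions, which we have not seen used for this theorem. The lemma itself is a Gaussian Hanson--Wright bound \cite{rv} followed by a net. This combination is familiar in time series analysis \cite{bm,lm} and system identification \cite{tutorial}, and we include its short proof. The argument is self-contained and invokes no result of the papers above.

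\section{Problem Setup}\label{sec setup}

Our notation follows \cite{oo}. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\Mb^*$ and $\Mb^\dagger$ are the transpose and pseudo-inverse of $\Mb$. The system has state $\xb_t\in\R^n$, input $\ub_t\in\R^p$ and output $\yb_t\in\R^m$, related by
\[
\xb_{t+1}=\Ab\xb_t+\Bb\ub_t+\wb_t,\qquad \yb_t=\Cb\xb_t+\Db\ub_t+\zb_t,\qquad \xb_1=0.
\]
The vectors $\ub_t\sim\mathcal N(0,\sigma_u^2\Ib_p)$, $\wb_t\sim\mathcal N(0,\sigma_w^2\Ib_n)$ and $\zb_t\sim\mathcal N(0,\sigma_z^2\Ib_m)$, $t\geq1$, are mutually independent, and $\sigma_u>0$. The inputs and outputs are observed up to time $\bar N=N+T-1$. The target is the matrix of Markov parameters
\[
\Gb=[\Db,~\Cb\Bb,~\Cb\Ab\Bb,~\dots,~\Cb\Ab^{T-2}\Bb]\in\R^{m\times Tp}.
\]

\subsection{The Least-Squares Estimator}

Let $\ubb_t=[\ub_t^*~\dots~\ub_{t-T+1}^*]^*$ and $\wbb_t=[\wb_t^*~\dots~\wb_{t-T+1}^*]^*$. Iterating the state equation $T-1$ times gives, for $t\geq T$,
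\begin{equation}\label{regression}
\yb_t=\Gb\ubb_t+\Fb\wbb_t+\eb_t+\zb_t,
\end{equation}
where $\Fb=[\bm 0,~\Cb,~\Cb\Ab,~\dots,~\Cb\Ab^{T-2}]$ and $\eb_t=\Cb\Ab^{T-1}\xb_{t-T+1}$. Let $\Yb,\Ub,\Wb,\Eb,\Zb$ be the matrices whose $N$ rows are $\yb_t^*,\ubb_t^*,\wbb_t^*,\eb_t^*,\zb_t^*$ for $T\leq t\leq\bar N$. The least-squares estimator is $\Gh=(\Ub^\dagger\Yb)^*$.

\section{Results on Estimating Markov Parameters}

Let $\rho$ be the spectral radius of $\Ab$. Let $\Phi\geq1$ be the smallest constant with $\|\Ab^k\|\leq\Phi\rho^k$ for all $k\geq0$. As in \cite{oo}, we assume throughout that $\rho<1$ and $\Phi<\infty$. The effect of the unknown state is measured by
\begin{equation}\label{sigma e}
\sigma_e=\Phi\|\Cb\Ab^{T-1}\|\sqrt{\frac{T\|\Ginf\|}{1-\rho^{2T}}},\qquad\text{where}\quad
\Ginf=\sum_{i\geq0}\Ab^i(\sigma_w^2\Ib+\sigma_u^2\Bb\Bb^*)(\Ab^*)^i.
\end{equation}
We first state the main theorem of \cite{oo}, together with the probability obtained in Appendix A.1 of that paper.

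\begin{theorem}[{Oymak and Ozay \cite[Theorem 3.2]{oo}}]\label{thm oo}
There are absolute constants $c,C>0$ with the following property. Put $q=p+n$,
\[
\Theta=\log^2(2Tp)\log^2(2Np),\qquad N_w=cTq\log^2(2Tq)\log^2(2Nq).
\]
If $N\geq cTp\,\Theta$, then with probability at least $1-2e^{-(Tp+m)}-3e^{-\Theta}-T(e^{-100Tp}+2e^{-100m})$,
\[
\|\Gh-\Gb\|\leq\frac{R_z+R_w+R_e}{\sigma_u\sqrt N},
\]
where
\begin{align*}
R_z&=8\sigma_z\sqrt{Tp+m},\\
R_w&=\sigma_w\|\Fb\|\max\{\sqrt{N_w},\,N_w/\sqrt N\},\\
R_e&=C\sigma_e\sqrt{\Big(1+\frac{mT}{N(1-\rho^T)}\Big)(Tp+m)}.
\end{align*}
\end{theorem}

Our argument yields a somewhat sharper statement, with a free confidence parameter $s$. The constants are not optimized.

\begin{theorem}\label{thm main}
Fix $s>0$ and put $d=p+\operatorname{rank}(\Cb)+s$. If $N\geq10^6\,T(2p+s)$, then with probability at least $1-e^{-(Tp+m)}-6Te^{-s}$,
\begin{equation}\label{main bound}
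\|\Gh-\Gb\|\leq\frac{8\sigma_z\sqrt{Tp+m}+80\big(\sqrt T\sigma_w\|\Fb\|+\sigma_e\big)\big(\sqrt d+d\sqrt{T/N}\big)}{\sigma_u\sqrt N}.
\end{equation}
\end{theorem}

Theorem \ref{thm oo} follows by taking $s=\min\{\Theta+\log(2T),102m\}$. The bound $\operatorname{rank}(\Cb)\leq n$ then gives $R_w$, and the bound $\operatorname{rank}(\Cb)\leq m$ gives $R_e$. Both theorems are proved in Appendix \ref{sec proofs}.

\medskip
\noindent{\bf Remark:} With $s=\log(6T/\delta)$, the required sample size is of order $T(p+\log(T/\delta))$. This matches the condition in \cite[Theorem 2.1]{dm} for $\Ub$ to be well conditioned. Our deduction of Theorem \ref{thm oo} also gives $p+m$ in place of $Tp+m$ in $R_e$. When $m$ is at most of order $p$, this saves the factor $\sqrt T$ that Oymak and Ozay suspected to be unnecessary. A comparable saving, up to logarithms, was obtained by chaining in \cite{sbr}.

\section{Conclusions}

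We proved the single trajectory guarantee of Oymak and Ozay from scalar Gaussian computations and union bounds. All of the dependence in the data is handled by one correlation estimate, applied at $2T$ frequencies for the inputs and at $T$ lags for the noise. The Hankel approximation and Ho--Kalman results of \cite{oo} can be combined with the theorem as before.

The proof uses joint Gaussianity when it diagonalizes a quadratic form. It would be interesting to know whether an equally short argument covers the adaptively chosen noise of \cite{sbr}.

\appendix

\section{Proof of the Results on Estimating Markov Parameters}\label{sec proofs}

Replacing $(\ub_t,\Bb,\Db)$ by $(\ub_t/\sigma_u,\sigma_u\Bb,\sigma_u\Db)$ multiplies $\Gb$ and $\Gh$ by $\sigma_u$ and leaves $\Fb$ and $\sigma_e$ unchanged. We therefore take $\sigma_u=1$ in all of the appendices. When $\Ub$ has full column rank, \eqref{regression} gives
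\begin{equation}\label{decomp}
\|\Gh-\Gb\|\leq\|\Ub^\dagger\Zb\|+\|(\Ub^*\Ub)^{-1}\|\,\big(\|\Ub^*\Wb\Fb^*\|+\|\Ub^*\Eb\|\big).
\end{equation}
Appendix \ref{sec corr} proves the correlation estimate. Appendix \ref{sec cond} applies it to $\Ub^*\Ub$, and Appendix \ref{sec noise} applies it to the last two terms.

We use the standard net bound \cite[Section 4.4]{hdp}: there is a set $\mathcal C$ of at most $9^{k+l}$ pairs of unit vectors such that
\begin{equation}\label{net}
\|\Mb\|\leq2\max_{(\ab,\bb)\in\mathcal C}\ab^*\Mb\bb\qquad\text{for all }\Mb\in\R^{k\times l}.
\end{equation}
Indeed, maximal $1/4$-separated subsets of the two unit spheres have at most $9^k$ and $9^l$ points, by comparing volumes. Moving the top singular vectors of $\Mb$ to their nearest such points changes $\ab^*\Mb\bb$ by at most $\|\Mb\|/2$.

\subsection{Proof of Theorem \ref{thm main}}

\begin{proof}
By Lemmas \ref{lem cond} and \ref{lem noise}, with probability at least $1-6Te^{-s}$ we have $\Ub^*\Ub\succeq(N/2)\Ib$ and
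\[
\|(\Ub^*\Ub)^{-1}\|\,\big(\|\Ub^*\Wb\Fb^*\|+\|\Ub^*\Eb\|\big)\leq\frac{80}{N}\big(\sqrt T\sigma_w\|\Fb\|+\sigma_e\big)\big(\sqrt{Nd}+\sqrt T\,d\big).
\]
For the measurement noise we use rotation invariance, as in \cite{oo}. Condition on any $\Ub$ with $\Ub^*\Ub\succeq(N/2)\Ib$. The matrix $\Ub(\Ub^*\Ub)^{-1/2}$ has orthonormal columns, and $\Zb$ is independent of $\Ub$. Hence $\Ub^\dagger\Zb=\sigma_z(\Ub^*\Ub)^{-1/2}\Mb$, where $\Mb\in\R^{Tp\times m}$ has independent standard normal entries.

Put $k=Tp+m$. For unit vectors $\ab,\bb$ we have $\Pro(\ab^*\Mb\bb>\sqrt{8k})\leq e^{-4k}$. By \eqref{net}, outside an event of conditional probability at most $9^ke^{-4k}\leq e^{-k}$,
\[
\|\Ub^\dagger\Zb\|\leq\sigma_z\sqrt{2/N}\cdot2\sqrt{8k}=8\sigma_z\sqrt{(Tp+m)/N}.
\]
Substituting the two displays in \eqref{decomp} gives \eqref{main bound}.
\end{proof}

\subsection{Proof of Theorem \ref{thm oo}}

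\begin{proof}
Take $c=1.5\cdot10^7$, $C=2\cdot10^4$ and $s=\min\{\Theta+\log(2T),102m\}$. Each logarithm in $\Theta$ is at least $\log2$, so $1\leq5\Theta$ and $\log(2T)\leq4\Theta$. Thus $s\leq5\Theta$ and $2p+s\leq15p\Theta$, and Theorem \ref{thm main} applies. Its failure probability is small enough, because
\[
6Te^{-s}=\max\{3e^{-\Theta},6Te^{-102m}\}\leq3e^{-\Theta}+2Te^{-100m}.
\]
The $\sigma_z$ term in the numerator of \eqref{main bound} is $R_z$. Since $\operatorname{rank}(\Cb)\leq n$, we have $d\leq10q\Theta$ and $Td\leq10N_w/c\leq N_w/160^2$. So the $\sigma_w$ term is
\[
80\sigma_w\|\Fb\|\Big(\sqrt{Td}+\frac{Td}{\sqrt N}\Big)\leq\frac{\sigma_w\|\Fb\|}{2}\Big(\sqrt{N_w}+\frac{N_w}{\sqrt N}\Big)\leq R_w.
\]
Since $\operatorname{rank}(\Cb)\leq m$, we also have $d\leq103(p+m)$. Using $N\geq Tp$, the $\sigma_e$ term is at most
\[
80\cdot103\,\sigma_e\sqrt{p+m}\,\Big(1+\sqrt{\frac{T(p+m)}{N}}\Big)\leq C\sigma_e\sqrt{\Big(1+\frac{mT}{N}\Big)(p+m)}\leq R_e.\qedhere
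\]
\end{proof}

\section{Correlation of Two Gaussian Sequences}\label{sec corr}

The sequences that we meet all have a memory of order $T$, in the following sense.

\begin{definition}\label{def level}
A sequence $(\vb_t)_{t\in J}$ of centered random vectors, with $J\subset\mathbb Z$, has \emph{level} $\nu\geq0$ if for every $t\in J$,
\[
\|\E\vb_t\vb_t^*\|\leq\nu^2\qquad\text{and}\qquad\sum_{\tau\in J}\|\E\vb_\tau\vb_t^*\|\leq4T\nu^2.
\]
\end{definition}

If $\vb_t$ and $\vb_\tau$ are independent whenever $|t-\tau|\geq2T$, then the first condition implies the second. The sum has fewer than $4T$ nonzero terms, and each is at most $\nu^2$ by Cauchy--Schwarz.

The next lemma allows any correlation between its two sequences.

\begin{lemma}\label{lem corr}
Let $(\gb_t,\vb_t)_{t\in J}$ be centered and jointly Gaussian, with $|J|\leq N$. Suppose that the $\gb_t$ are independent $\mathcal N(0,\Ib_p)$ vectors, and that $(\vb_t)$ has level $\nu$ and lies in a fixed subspace of dimension $r$. Let $s>0$ and $d=p+r+s$. With probability at least $1-e^{-s}$,
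\[
\Big\|\sum_{t\in J}(\gb_t\vb_t^*-\E\gb_t\vb_t^*)\Big\|\leq40\,\nu\big(\sqrt{Nd}+\sqrt T\,d\big).
\]
\end{lemma}

\begin{proof}
We may assume $\nu>0$ and, after choosing an orthonormal basis of the subspace, $\vb_t\in\R^r$. Call the sum $\Mb$, put $\psi=\nu(\sqrt{Nd}+\sqrt T\,d)$, and fix unit vectors $\ab\in\R^p$ and $\bb\in\R^r$.

By joint Gaussianity, we can write $(\ab^*\gb_t)_{t\in J}=\Pb\bm\xi$ and $(\bb^*\vb_t)_{t\in J}=\Qb\bm\xi$ with deterministic $\Pb,\Qb$ and one standard normal vector $\bm\xi$. The first covariance matrix is $\Pb\Pb^*=\Ib$. The second, $\Qb\Qb^*$, has diagonal entries at most $\nu^2$ and absolute row sums at most $4T\nu^2$. Hence $\|\Pb\|=1$, $\|\Qb\|_F^2\leq N\nu^2$ and $\|\Qb\|^2\leq4T\nu^2$. The eigenvalues $\mu_i$ of the symmetric part of $\Pb^*\Qb$ therefore satisfy
\[
\sum_i\mu_i^2\leq N\nu^2,\qquad|\mu_i|\leq2\sqrt T\nu.
\]
By rotation invariance, $\ab^*\Mb\bb=\bm\xi^*\Pb^*\Qb\bm\xi-\E\bm\xi^*\Pb^*\Qb\bm\xi$ has the law of $\sum_i\mu_i(\xi_i^2-1)$. For $|x|\leq1/4$,
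\[
\log\E e^{x(\xi_i^2-1)}=-x-\tfrac12\log(1-2x)=\sum_{k\geq2}\frac{(2x)^k}{2k}\leq2x^2.
\]
Take $\lambda=d/(8\psi)$, so that $|\lambda\mu_i|\leq1/4$ and $2\lambda^2\sum_i\mu_i^2\leq d/32$. Markov's inequality gives
\[
\Pro(\ab^*\Mb\bb>20\psi)\leq e^{-20\lambda\psi+d/32}=e^{-5d/2+d/32}\leq9^{-d}.
\]
By \eqref{net}, $\Pro(\|\Mb\|>40\psi)\leq9^{p+r-d}\leq e^{-s}$.
\end{proof}

\section{Lower Bounding the Gram Matrix of the Inputs}\label{sec cond}

The matrix $\Ub^*\Ub$ is not block Toeplitz, because inputs near the ends of the trajectory occur in fewer than $T$ rows of $\Ub$. We bound it from below by a form in which every product contains an input that occurs in exactly $T$ rows.

\begin{lemma}\label{lem cond}
If $s>0$ and $N\geq10^6\,T(2p+s)$, then $\Ub^*\Ub\succeq(N/2)\Ib$ with probability at least $1-4Te^{-s}$.
\end{lemma}

\begin{proof}
\emph{A Toeplitz lower bound.} Let $J=\{T,\dots,N\}$. For $1\leq t\leq\bar N$, put $\hb_t=\ub_t$ if $t\in J$ and $\hb_t=2\ub_t$ otherwise. Given a unit vector $\ab\in\R^{Tp}$ with blocks $\ab_0,\dots,\ab_{T-1}\in\R^p$, define
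\[
\alpha_t=\ab^*\ubb_t=\sum_j\ab_j^*\ub_{t-j},\qquad\beta_t=\sum_{i:\,t-i\in J}\ab_i^*\ub_{t-i},
\]
so that $2\alpha_t-\beta_t=\sum_j\ab_j^*\hb_{t-j}$. For each $0\leq i<T$, the shifted set $J+i$ lies in $\{T,\dots,\bar N\}$. Substituting $\tau=t-i$ therefore gives
\begin{equation}\label{minorant}
\|\Ub\ab\|^2=\sum_{t=T}^{\bar N}\alpha_t^2\geq\sum_{t=T}^{\bar N}\beta_t(2\alpha_t-\beta_t)=\sum_{i,j}\ab_i^*\Sb_{i-j}\ab_j,\qquad\text{where}\quad\Sb_k=\sum_{\tau\in J}\ub_\tau\hb_{\tau+k}^*.
\end{equation}
Here $\E\Sb_0=|J|\Ib_p$, and $\E\Sb_k=0$ for $0<|k|<T$.

\emph{Reduction to $2T$ frequencies.} Let $\omega$ range over the $2T$-th roots of unity, and put
\[
\Del(\omega)=\sum_{|k|<T}\omega^k(\Sb_k-\E\Sb_k),\qquad\ab(\omega)=\sum_j\omega^j\ab_j.
\]
The average of $\omega^l$ vanishes for $0<|l|<2T$. Hence the average of $\|\ab(\omega)\|^2$ is $1$. For the same reason, with $\mathsf H$ denoting the conjugate transpose,
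\begin{equation}\label{fourier}
\sum_{i,j}\ab_i^*\Sb_{i-j}\ab_j=|J|+\frac1{2T}\sum_\omega\ab(\omega)^{\mathsf H}\Del(\omega)\ab(\omega)\geq|J|-\max_\omega\|\Del(\omega)\|.
\end{equation}
The right side does not depend on $\ab$.

\emph{The bound at each frequency.} The real and imaginary parts of $\Del(\omega)$ both have the form
\[
\sum_{\tau\in J}(\ub_\tau\vb_\tau^*-\E\ub_\tau\vb_\tau^*),\qquad\vb_\tau=\sum_{|k|<T}\kappa_k\hb_{\tau+k},
\]
with deterministic $\kappa_k\in[-1,1]$. We have $\E\vb_\tau\vb_\tau^*\preceq4(2T-1)\Ib_p$, and $\vb_t,\vb_\tau$ are independent when $|t-\tau|\geq2T$. So $(\vb_\tau)$ has level $3\sqrt T$. Apply Lemma \ref{lem corr} with $r=p$ to these $4T$ real matrices. With probability at least $1-4Te^{-s}$,
\[
\max_\omega\|\Del(\omega)\|\leq240\big(\sqrt{NT(2p+s)}+T(2p+s)\big)\leq240(10^{-3}+10^{-6})N\leq N/4.
\]
Since $|J|=N-T+1\geq3N/4$, the lemma follows from \eqref{minorant} and \eqref{fourier}.
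\end{proof}

\section{Bounding the Errors due to Process Noise and the Unknown State}\label{sec noise}

The two remaining errors differ only in their levels. Although $\eb_t$ depends on earlier inputs, Lemma \ref{lem corr} applies to it directly.

\begin{lemma}\label{lem noise}
Let $s>0$ and $d=p+\operatorname{rank}(\Cb)+s$. With probability at least $1-2Te^{-s}$,
\[
\|\Ub^*\Wb\Fb^*\|+\|\Ub^*\Eb\|\leq40\big(\sqrt T\sigma_w\|\Fb\|+\sigma_e\big)\big(\sqrt{Nd}+\sqrt T\,d\big).
\]
\end{lemma}

\begin{proof}
\emph{The two levels.} The vectors $\Fb\wbb_t$ have covariance $\sigma_w^2\Fb\Fb^*$, and two of them are independent when their indices differ by at least $T$. This sequence therefore has level $\sigma_w\|\Fb\|$.

Next, $\E\xb_t\xb_t^*$ is a partial sum of the series for $\Ginf$, and $\E\xb_{t+k}\xb_t^*=\Ab^k\E\xb_t\xb_t^*$ for $k\geq0$. Using $\Phi\geq1$ and \eqref{sigma e}, we get
\[
\|\E\eb_\tau\eb_t^*\|\leq\|\Cb\Ab^{T-1}\|^2\,\|\Ginf\|\,\Phi\rho^{|t-\tau|}\leq\frac{\sigma_e^2}{T}(1-\rho^{2T})\rho^{|t-\tau|}.
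\]
Since $(1-\rho^{2T})\sum_{k\in\mathbb Z}\rho^{|k|}\leq2(1-\rho^{2T})/(1-\rho)\leq4T$, the sequence $(\eb_t)$ has level $\sigma_e/\sqrt T$.

\emph{One lag at a time.} Let $(\vb_t)_{t=T}^{\bar N}$ be either sequence, let $\nu$ be its level, and let $\Vb$ have rows $\vb_t^*$. Thus $\Vb$ is $\Wb\Fb^*$ or $\Eb$. The matrix $\Ub^*\Vb$ is the vertical stack of the $T$ blocks
\[
\Mb_j=\sum_{t=T}^{\bar N}\ub_{t-j}\vb_t^*,\qquad0\leq j<T,
\]
so $\|\Ub^*\Vb\|\leq\sqrt T\max_j\|\Mb_j\|$. In both cases $\vb_t$ lies in the range of $\Cb$. It is also independent of $\ubb_t$, because it is a function of the process noise and of the inputs up to time $t-T$. In particular $\E\Mb_j=0$. Applying Lemma \ref{lem corr} with $\gb_t=\ub_{t-j}$ for each $j$ shows that, with probability at least $1-Te^{-s}$,
\[
\|\Ub^*\Vb\|\leq40\sqrt T\,\nu\big(\sqrt{Nd}+\sqrt T\,d\big).
\]
Adding the bounds for the two sequences proves the lemma.
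\end{proof}

\end{document}
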